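\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LD}{L_{\mathcal{D}}}
\newcommand{\LS}{L_{\mathcal{S}}}
\newcommand{\lmax}{\ell_{\max}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharpness-Aware Generalization on Riemannian Manifolds\\ by Gaussian Replacement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Truong et al.\ bound the population loss of a model on a $d$-dimensional Riemannian manifold by a group-invariant worst-case empirical loss, with an error of order $C_\M\rho^2+\sqrt{(d+\log(n/\delta))/(n-1)}$. We give a short proof of this theorem. It rests on one elementary inequality: inside an expected supremum, a centered Lipschitz random function may be replaced by a Gaussian linear function. A single pass through the sample then controls both the size and the tail of the generalization gap. The proof needs no PAC-Bayes bound, net, chaining or symmetrization, and the only probabilistic result it cites is Hoeffding's lemma. The bound holds for all parameters and radii simultaneously, and has neither the $\rho^2$ term nor the $\log n$ term.
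\end{abstract}

\section{Introduction}

Sharpness-aware minimization (SAM) \cite{sam} trains a model on its worst empirical loss over a neighborhood of the parameter, and is motivated by a generalization bound in terms of that quantity. In many applications the parameter is confined to a manifold $\M$, and the loss is unchanged by a group $G$. The main theorem of Truong et al.\ \cite[Theorem 1]{rsat} addresses this setting. For a Lipschitz loss and a bounded $d$-dimensional $\M$, it states that with probability at least $1-\delta$ over a sample of size $n$,
\begin{equation}\label{eq:source}
\LD(\theta)\le \min_{g\in G}\ \max_{\theta'\in\mathcal{B}_{g\cdot\theta}(\rho;\M)}\LS(\theta')
+\mathcal{O}\Bigg(C_\M\rho^2+\sqrt{\frac{d+\log\frac n\delta}{n-1}}\Bigg).
\end{equation}

The proof in \cite{rsat} places normal laws on a net of $\M$ and applies a PAC-Bayes bound to each. It then estimates a Kullback--Leibler divergence, truncates a Gaussian, and compares the retraction with the exponential map. It also assumes along the way that random perturbation does not lower the population loss. Empirical process theory offers other routes, of which the shortest we know combines McDiarmid's inequality, symmetrization and Maurer's vector contraction inequality \cite{maurer}.

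In this work, we prove \eqref{eq:source} with one lemma and one induction. The rate itself is classical for Lipschitz classes, and what we add is the argument. Our contributions are:
\begin{itemize}
\item A replacement inequality for centered Lipschitz random functions, proved in one display. It modifies Maurer's two-point argument so that symmetry is no longer needed.
\item A complete proof of \eqref{eq:source} from that inequality, with explicit constants, uniformly in $\theta$ and $\rho$, and without the perturbation assumption.
\end{itemize}

\section{Preliminaries}

\subsection{Notations and formulation}

The sample $\mathcal{S}=(z_1,\dots,z_n)$ consists of independent draws from $\mathcal{D}$. The loss $\ell(\theta,z)$ is measurable in $z$, and we write
\[
\LD(\theta)=\E_{z\sim\mathcal{D}}\,\ell(\theta,z),\qquad \LS(\theta)=\frac1n\sum_{i=1}^n\ell(\theta,z_i).
\]
Throughout, for all $z$, all $\theta,\theta'\in\M$ and all $g\in G$,
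\begin{equation}\label{eq:assume}
0\le\ell(\theta,z)\le\lmax,\qquad
|\ell(\theta,z)-\ell(\theta',z)|\le K\dist(\theta,\theta'),\qquad
\ell(g\cdot\theta,z)=\ell(\theta,z).
\end{equation}
These are the conditions used in \cite{rsat}. The bound $\lmax$ appears in the proof there, and the second condition is equivalent to $\LS$ being $K$-Lipschitz for every sample.

We use \textbf{Hoeffding's lemma} \cite{hoeffding}: if $X$ takes values in an interval of length $b$, then $\E e^{\lambda X}\le e^{\lambda\E X+\lambda^2b^2/8}$ for all real $\lambda$.

\subsection{Riemannian Geometry}\label{sec:geometry}

Let $d=\dim\M\ge1$ and let $\mathcal{R}$ be a retraction. The neighborhood $\mathcal{B}_\theta(\rho;\M)$ consists of the points $\mathcal{R}_\theta(\epsilon)$ with $\epsilon\in T_\theta\M$ and $\|\epsilon\|\le\rho$. We only need that it contains $\mathcal{R}_\theta(0)=\theta$.

The word \textbf{bounded} has an intrinsic and an ambient meaning, and we allow either.
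\begin{itemize}
\item[(a)] $\M$ is a bounded part of a complete connected $d$-dimensional Riemannian manifold $\mathcal{N}$, and $\dist$ is the geodesic distance of $\mathcal{N}$. The main case is $\M=\mathcal{N}$, a compact connected manifold.
\item[(b)] $\M$ is any bounded submanifold of $\R^k$, and $\dist$ is the Euclidean distance.
\end{itemize}
The proof in \cite{rsat} uses global exponential and logarithm maps and finite geodesic nets, so it belongs to case (a). For a compact connected submanifold with the induced metric, a loss that is $K$-Lipschitz as in (b) is also $K$-Lipschitz as in (a). Section~\ref{sec:examples} treats two further variants.

\begin{definition}
An \emph{$(m,R)$-parametrization} of a set $\Theta\subseteq\M$ is an $R$-Lipschitz map $\varphi$ from a subset $T$ of the closed unit ball of $\R^m$ onto $\Theta$. It need not be injective.
\end{definition}

The geometry enters only through the next fact, proved in Appendix~\ref{app:param}.

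\begin{proposition}\label{prop:param}
For some finite $R$, the manifold $\M$ has a $(d,R)$-parametrization in case (a), and a $(k,R)$-parametrization in case (b).
\end{proposition}

\section{Motivation}

\textbf{Locating the difficulty.\quad} Every neighborhood contains its center, so the min--max in \eqref{eq:source} is at least $\LS(\theta)$. It therefore suffices to bound $\LD-\LS$. For one fixed $\theta$ this is Hoeffding's inequality, but a trained parameter depends on $\mathcal{S}$, so the bound must be uniform in $\theta$. A union bound over a single net gives $\sqrt{d\log n/n}$, or puts a factor $\log(1/\rho)$ next to $d$. The work lies in obtaining $d$ without such a factor.

\textbf{Linear losses are easy.\quad} The supremum of a linear function over the unit ball is the norm of its coefficient vector. For a sum of $n$ independent standard Gaussian vectors in $\R^d$, the expected norm is at most $\sqrt{nd}$. This is exactly the rate we want.

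\textbf{Replacing one sample at a time.\quad} Suppose we add a centered Lipschitz function to an objective $F$. At the maximizer $u$ of $F$ it contributes nothing on average, and at another point $v$ it can gain at most a multiple of $\|v-u\|$ more. A Gaussian linear function gains just as much in expectation, since we can move to $v$ when the slope is favorable and stay at $u$ otherwise. Hence each sample can be traded for a linear function.

\section{Methodology}

Our result is the following, and Appendix~\ref{app:main} contains its proof.

\begin{theorem}\label{thm:main}
Let $\M$ be bounded and let the loss satisfy \eqref{eq:assume}. There is a constant $R_\M$, depending only on $(\M,\dist)$, with the following property. For every $\delta\in(0,1)$, with probability at least $1-\delta$, for all $\theta\in\M$ and all $\rho\ge0$,
\[
\LD(\theta)\le\inf_{g\in G}\ \sup_{\theta'\in\mathcal{B}_{g\cdot\theta}(\rho;\M)}\LS(\theta')
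+KR_\M\sqrt{\frac{8\pi d}{n}}+\lmax\sqrt{\frac{\log(1/\delta)}{2n}}.
\]
If $\M$ has an $(m,R)$-parametrization, one may take $R_\M=R\sqrt{m/d}$. In case (a) this is $R$ itself.
\end{theorem}

For $n\ge2$, the two error terms sum to at most $(\sqrt{8\pi}KR_\M+\lmax)\sqrt{(d+\log(n/\delta))/(n-1)}$. So Theorem~\ref{thm:main} implies \eqref{eq:source}, even with $C_\M=0$. The hidden constant in \cite{rsat} also depends on the size of $\M$, since it absorbs the logarithm of the cardinality of a net. Section~\ref{sec:examples} shows that some such dependence is necessary.

The proof rests on the following inequality.

\begin{lemma}[Gaussian replacement]\label{lem:replace}
Let $T\subset\R^m$ be nonempty and bounded, and let $F:T\to\R$ be bounded and continuous. Let $h$ be a random $\Lambda$-Lipschitz function on $T$ with $\E h(u)=0$ for every $u\in T$. If $\xi\sim N(0,2\pi\Lambda^2I_m)$, then
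\[
\E\sup_{v\in T}\big[F(v)+h(v)\big]\le\E\sup_{v\in T}\big[F(v)+\ip{\xi}{v}\big].
\]
\end{lemma}

\textbf{Comparison to the contraction route.\quad} Given Proposition~\ref{prop:param}, one can also reach Theorem~\ref{thm:main} in three standard stages. McDiarmid's inequality \cite{mcdiarmid}, proved by a martingale argument, reduces the gap to its mean. Symmetrization introduces a second sample and random signs. Maurer's inequality \cite{maurer}, proved by a two-point lemma and another induction, then passes to linear functions.

Lemma~\ref{lem:replace} takes the place of the two-point lemma. It anchors one of the two points at the maximizer of $F$, so it needs only mean zero and applies directly to the centered losses. This removes symmetrization. The hybrid sums of the induction then form a supermartingale with bounded increments, so the same induction gives the tail bound. The price is a factor $2$ in the first error term, compared with the Gaussian form of Maurer's inequality.

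\section{Examples}\label{sec:examples}

This section evaluates the constant and covers some variants of the hypotheses. None of it is needed for Theorem~\ref{thm:main}.

\textbf{Nonnegative curvature.\quad} If $\mathcal{N}$ has nonnegative sectional curvature in case (a), one may take $R_\M=\operatorname{diam}\M$ (Appendix~\ref{app:param}). This covers bounded sets of SPD matrices with the flat log-Euclidean metric. It also covers the Grassmann manifold of $p$-planes with the principal-angle metric, where $R_\M\le\frac\pi2\sqrt p$.

\textbf{Working piece by piece.\quad} A union bound gives the following extension (Appendix~\ref{app:pieces}).

\begin{proposition}\label{prop:pieces}
If $\Theta\subseteq\M$ is a union of $J$ sets, each with an $(m,r)$-parametrization, then with probability at least $1-\delta$,
\[
\sup_{\Theta}(\LD-\LS)\le Kr\sqrt{\frac{8\pi m}{n}}+\lmax\sqrt{\frac{\log(J/\delta)}{2n}}.
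\]
\end{proposition}

It has three consequences.
\begin{itemize}
\item Taking the pieces to be the components gives \eqref{eq:source} for disconnected compact manifolds with the geodesic distance.
\item The dependence on $KR$ can be made logarithmic. In case (a), cover the unit ball by at most $(1+2/\varepsilon)^d$ balls of radius $\varepsilon=\lmax/(KR)$. Each gives a piece with $r=\varepsilon R$, so the gap is at most
\[
\lmax\Bigg(\sqrt{\frac{8\pi d}{n}}+\sqrt{\frac{d\log(1+2KR/\lmax)+\log(1/\delta)}{2n}}\Bigg).
\]
\item Suppose we know only that $\M$ has a $\rho^2$-net of size $J$. Using its points as pieces, with $r=0$, bounds the gap on $\M$ by $2K\rho^2+\lmax\sqrt{\log(J/\delta)/(2n)}$. This is \eqref{eq:source} when $\log J$ is absorbed into the constant.
\end{itemize}

\textbf{The constant must depend on the manifold.\quad} Let $n\ge2$. By comparing volumes, the unit ball of $\R^{2n}$ contains $2^{2n}$ points at mutual distance at least $1/2$. Label them $\theta_A$ for $A\subseteq\{1,\dots,2n\}$, and let $\M$ be a smooth simple closed curve through them inside the ball of radius $2$. Take $G$ trivial, $\mathcal{D}$ uniform on $\{1,\dots,2n\}$, and
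\[
\ell(\theta,z)=\min\Big\{\tfrac12,\ \min_{A\ni z}\|\theta-\theta_A\|\Big\}.
\]
If $A$ is the set of observed values, then $\LS(\theta_A)=0$ and $\LD(\theta_A)\ge1/4$. Here $d=K=1$ for every $n$. Letting $\rho\to0$ shows that the constant in \eqref{eq:source} cannot depend only on $d$, $K$, $\lmax$ and the ambient radius.

\section{Conclusion}

The generalization bound of \cite{rsat} follows from a two-point comparison with a Gaussian linear function, applied once to each sample. The proof also shows that the bound holds at $\rho=0$. It is thus a consequence of uniform convergence, and does not by itself favor flat minima over sharp ones.

\appendix

\section{Related Works}

\paragraph{Sharpness-Aware Minimization.} The PAC-Bayes argument behind \eqref{eq:source} goes back to Foret et al.\ \cite{sam}, and was adapted to a non-Euclidean neighborhood in \cite{fisher}. Yun and Yang \cite{rsam} study SAM on Riemannian manifolds. Andriushchenko and Flammarion \cite{af} have already argued, on other grounds, that the bound of \cite{sam} does not explain the success of SAM.

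\paragraph{Contraction and Comparison Inequalities.} The rate $\sqrt{d/n}$ for Lipschitz classes follows from Dudley's chaining \cite{dudley}, or from Gaussian complexities and Slepian's inequality as in \cite{bm}. The closest work to ours is Maurer's \cite{maurer}, which extends a method of Meir and Zhang \cite{mz}. Two ideas are taken from it: replacing one summand at a time in the presence of an arbitrary offset $F$, and writing a Euclidean distance as a Gaussian first moment. His key lemma treats a fixed function multiplied by a random sign, whereas Lemma~\ref{lem:replace} treats any centered Lipschitz random function.

For finite $T$, and up to a universal constant, Lemma~\ref{lem:replace} is a special case of van Handel's much deeper subgaussian comparison theorem \cite[Theorem 1.3]{vh}. Contraction for centered, nonsymmetric scalar coefficients is studied in \cite{kc}. We use neither result.

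\paragraph{Potentials and Martingales.} Hybrid sums are the device of Lindeberg's proof of the central limit theorem. Our potential $\Phi_i$, which fills in the unseen data with noise, has the form of the random playouts of Rakhlin, Shamir and Sridharan \cite{rss}. The exponential-moment step is the usual Azuma--Hoeffding argument \cite{azuma,hoeffding}, and we write it out.

\section{Proofs of Theorems and Propositions}

\subsection{Proof of Proposition \ref{prop:param}}\label{app:param}

\begin{proof}
Fix $o\in\M$ and put $D=\operatorname{diam}\M$. In case (b), take $T=(\M-o)/D$ and $\varphi(u)=o+Du$.

In case (a), identify $T_o\mathcal{N}$ isometrically with $\R^d$ and let $\varphi(u)=\exp_o(Du)$. By the Hopf--Rinow theorem \cite[Chapter 1]{ce}, $\exp_o$ is defined on all of $T_o\mathcal{N}$, and every point is joined to $o$ by a minimizing geodesic. So $\varphi$ maps $T=\{u:\|u\|\le1,\ \varphi(u)\in\M\}$ onto $\M$. Since $\varphi$ is smooth and the closed unit ball is compact and convex, $\varphi$ is Lipschitz on that ball.
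\end{proof}

\noindent\textbf{Remark.} Suppose $\mathcal{N}$ has nonnegative sectional curvature. Toponogov's theorem \cite[Chapter 2]{ce} gives $\dist(\exp_o v,\exp_o w)\le\|v-w\|$ whenever the geodesics from $o$ with initial velocities $v$ and $w$ are minimizing on $[0,1]$. Keeping only those $u\in T$ whose geodesic is minimizing leaves $\varphi$ onto, and gives $R=D$.

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Each supremum over $T$ below is that of a continuous function on a subset of $\R^m$. It can be taken over a countable dense subset, so it is measurable. We begin with the lemma.

\begin{proof}[Proof of Lemma \ref{lem:replace}]
Let $A=\E\sup_{v}[F(v)+\ip{\xi}{v}]$. Fix $\eta>0$ and a point $u\in T$ with $F(u)\ge\sup F-\eta$. For any $v\in T$, keep only $u$ and $v$ in the supremum, and subtract the mean-zero variable $\ip{\xi}{u}$. This gives
\begin{align*}
A&\ge\E\max\big\{F(u),\ F(v)+\ip{\xi}{v-u}\big\}\\
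&\ge F(v)-\eta+\E\max\big\{0,\ip{\xi}{v-u}\big\}
=F(v)-\eta+\Lambda\|v-u\|,
\end{align*}
because the positive part of an $N(0,s^2)$ variable has mean $s/\sqrt{2\pi}$. Every realization of $h$ satisfies $\Lambda\|v-u\|\ge h(v)-h(u)$, so
\[
\sup_{v\in T}\,[F(v)+h(v)]\le A+h(u)+\eta .
\]
The point $u$ does not depend on $h$, so $\E h(u)=0$. Take expectations and let $\eta\to0$.
\end{proof}

We prove the theorem in the following form: \emph{if $\Theta\subseteq\M$ has an $(m,R)$-parametrization $\varphi:T\to\Theta$, then with probability at least $1-\delta$,}
\begin{equation}\label{eq:uniform}
\sup_{\Theta}(\LD-\LS)\le KR\sqrt{\frac{8\pi m}{n}}+\lmax\sqrt{\frac{\log(1/\delta)}{2n}}.
\end{equation}

\begin{proof}[Proof of \eqref{eq:uniform} and Theorem \ref{thm:main}]
The functions $h_i(u)=\LD(\varphi(u))-\ell(\varphi(u),z_i)$ are independent, centered, and $\Lambda$-Lipschitz with $\Lambda=2KR$. Let $\xi_1,\dots,\xi_n\sim N(0,2\pi\Lambda^2I_m)$ be independent of each other and of $\mathcal{S}$. For $0\le i\le n$, define
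\[
\Phi_i=\E_\xi\sup_{u\in T}\Big[\sum_{j\le i}h_j(u)+\sum_{j>i}\ip{\xi_j}{u}\Big],
\]
which is a function of $z_1,\dots,z_i$. At the two ends,
\[
\Phi_n=n\sup_\Theta(\LD-\LS),\qquad
\Phi_0\le\E\Big\|\sum_j\xi_j\Big\|\le\Big(\E\Big\|\sum_j\xi_j\Big\|^2\Big)^{1/2}=KR\sqrt{8\pi mn}.
\]

Fix $z_1,\dots,z_{i-1}$. Apply Lemma~\ref{lem:replace} with $h=h_i$ and $F=\sum_{j<i}h_j+\sum_{j>i}\ip{\xi_j}{\cdot}$, and then average over $\xi_{i+1},\dots,\xi_n$. This yields $\E_{z_i}\Phi_i\le\Phi_{i-1}$. Moreover, changing $z_i$ moves $h_i$ by at most $\lmax$ at every point, so it moves $\Phi_i$ by at most $\lmax$. By Hoeffding's lemma, for $\lambda>0$,
\[
\E_{z_i}e^{\lambda\Phi_i}\le e^{\lambda\Phi_{i-1}+\lambda^2\lmax^2/8}.
\]
Iterating from $i=n$ down to $i=1$ gives $\E e^{\lambda(\Phi_n-\Phi_0)}\le e^{n\lambda^2\lmax^2/8}$. For $t>0$, Markov's inequality with $\lambda=4t/(n\lmax^2)$ then gives
\[
\mathbb{P}(\Phi_n>\Phi_0+t)\le e^{-2t^2/(n\lmax^2)}.
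\]
Taking $t=\lmax\sqrt{n\log(1/\delta)/2}$ and dividing by $n$ proves \eqref{eq:uniform}.

By Proposition~\ref{prop:param}, we may take $\Theta=\M$. Finally, for every $\theta$, $g$ and $\rho\ge0$, the set $\mathcal{B}_{g\cdot\theta}(\rho;\M)$ contains $g\cdot\theta$, so
\[
\LS(\theta)=\LS(g\cdot\theta)\le\sup_{\theta'\in\mathcal{B}_{g\cdot\theta}(\rho;\M)}\LS(\theta').
\]
Taking the infimum over $g$ and combining with \eqref{eq:uniform} proves the theorem.
\end{proof}

\subsection{Proof of Proposition \ref{prop:pieces}}\label{app:pieces}

\begin{proof}
Apply \eqref{eq:uniform} to each of the $J$ sets with $\delta/J$ in place of $\delta$, and add the failure probabilities.
\end{proof}

\end{document}
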